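# Corner Angles under $W^{1,p^*}$ Shape Gradient Steps in the Plane and their Role as an Obstruction to Lipschitz Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetzel and Starke compute shape gradients for functionals $\int_\Omega j(u_\Omega)\,dx$, constrained by the Poisson equation, from an $L^p$ approximation of the shape tensor. They observe that corners are flattened better for small $p$. This paper establishes a limit to what lowering $p$ can achieve. We consider undiscretized shape gradients in the plane, bounded right-hand sides and bi-Lipschitz steps. For every $p\in(1,2]$, no such step creates a corner at a flat point. Moreover, no such step of strain less than one turns a convex corner into a flat point or into a corner of another angle. It could only produce a boundary point that has no angle at all. We exclude this alternative for $p=2$. For unconstrained problems with $j(0)=0$, we also exclude it for $p$ near $2$, for all $p$ if the angle is at most $\pi/6$, and for all $p$ if the full gradient replaces the elastic strain. In these cases, an iteration that starts with an angle $\alpha<\pi$ keeps a Lipschitz error of at least $\cos(\alpha/2)$ with respect to every smooth shape. The main tool is a Liouville theorem for the symmetric $p^*$-Laplace system on a sector. A model functional shows that angles can change at $p=1$.

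## 1. Introduction

A descent method in shape optimization needs a norm to convert the shape derivative into a deformation. Deckelnick, Herbert and Hinze [3] proposed the Lipschitz norm. One of its attractions is that a bi-Lipschitz deformation, unlike a diffeomorphism, can create and remove corners. In computations, $W^{1,\infty}$ is often replaced by $W^{1,p^*}$ with a large finite exponent, and Müller et al. [8] obtained pointed shapes in this way for flow problems. Starke [11] computes such gradients from an $L^p$ approximation, $1/p+1/p^*=1$, of the shape tensor of Laurain and Sturm [7]. Hetzel and Starke [4] carry this over to the $L^{p^*}$ norm of the elastic strain.

Both [4] and [11] test the method by deforming a square towards an optimal disk. The corners come out flatter for $p=1.1$ than for $p=2$, and flatter with the elastic strain than with the full gradient. However, the effect weakens on finer meshes. In [11], the final angle drops from $0.5704\pi$ to $0.5035\pi$ for $p=2$, and from $0.6768\pi$ to $0.5540\pi$ for $p=1.1$. Surviving corners are also reported in [9]. For $p=2$ on a polygon, this is explained by the classical corner asymptotics of linear elasticity [13, 6]. For $p<2$ the system is nonlinear and degenerate, and we know of no earlier theorem that decides whether the exact shape gradient can open a corner.

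We show that, for every $p\in(1,2]$, a bi-Lipschitz step keeps flat points flat. If its strain is less than one, it cannot replace a convex angle by a different angle. In particular, an iteration by such steps through piecewise $C^1$ shapes retains every convex corner with its initial angle. In the four cases listed in Theorem 2.2, neither the strain bound nor any assumption on the new boundary is needed. This yields a lower bound for the error in the Lipschitz topology that is independent of the number of steps.

The proof combines a blow-up with a Liouville theorem, as in [10]. The difficulty is that the second-order energy identity for the symmetric gradient has a boundary term without a sign, which pairs the tangential stress with the rotation. Our main observation is that this term becomes a total derivative if the step maps straight sides to straight sides. The required estimate of normal derivatives adapts an integration by parts known from the Dirichlet problem [1, 2], and the last step is a variant of hole filling [12].

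These results are obstructions. We do not prove that shape gradients are Lipschitz, we make no claim about the finite element iteration, and we do not exclude convergence in weaker topologies.

Section 2 fixes the setting and states the theorems. Section 3 carries out the blow-up and Section 4 proves the Liouville theorem. Section 5 treats the cases that need no assumption on the new boundary. The lower bound follows in Section 6, and Section 7 concerns $p=1$.

## 2. Shape gradients, admissible steps and corner angles

Let $\mathcal S$ be the set of images of the unit disk under bi-Lipschitz maps of $\mathbb R^2$. Let $f\in L^\infty_{\rm loc}(\mathbb R^2)$ and $j\in C^1(\mathbb R)$. For $\Omega\in\mathcal S$, consider

$$J(\Omega)=\int_\Omega j(u_\Omega)\,dx,\qquad -\Delta u_\Omega=f,\qquad \Delta y_\Omega=j'(u_\Omega),\qquad u_\Omega,y_\Omega\in H^1_0(\Omega). \tag{1}$$

By the maximum principle, $u_\Omega$ is bounded, so both Laplacians are bounded. With $(\cdot,\cdot)$ denoting the integral pairing over $\Omega$, the tensor form of the shape derivative is

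$$J'(\Omega)[\chi]=(K,\nabla\chi)+(f\,\nabla y_\Omega,\chi)+(j(u_\Omega),\operatorname{div}\chi), \tag{2}$$

where

$$K=(\nabla u_\Omega\cdot\nabla y_\Omega)\,I-\nabla y_\Omega\otimes\nabla u_\Omega-\nabla u_\Omega\otimes\nabla y_\Omega .$$

Let $1<p\le2$ and write $q=p^*\in[2,\infty)$. Matrices carry the Frobenius norm, and $\varepsilon(\theta)=(\nabla\theta+\nabla\theta^T)/2$. We call $\theta\in W^{1,q}(\Omega;\mathbb R^2)$ a *shape gradient* if

$$(\sigma(\theta),\nabla\chi)+J'(\Omega)[\chi]=\beta\,(1,\operatorname{div}\chi),\qquad \sigma(\theta)=|\varepsilon(\theta)|^{q-2}\varepsilon(\theta), \tag{3}$$

for all Lipschitz fields $\chi$. Here $\beta=0$ in the unconstrained case, and $\beta\in\mathbb R$ is the multiplier if the volume is prescribed.

Under the compatibility condition assumed in [4], the steepest descent direction constructed there satisfies (3). Indeed, $\sigma(\theta)=S+\beta I-K$ is the residual of the best approximation of the shape tensor. Equation (3) is unaffected if a rigid body mode is added to $\theta$. The *full gradient variant*, which is the method of [11], arises when $\varepsilon(\theta)$ is replaced by $\nabla\theta$.

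A step

$$\Omega^\diamond=(\mathrm{id}+\tau\theta)(\Omega),\qquad \tau>0,$$

along a shape gradient is *admissible* if $\mathrm{id}+\tau\theta$ extends to a bi-Lipschitz map of $\mathbb R^2$. We then regard $\theta$ as a Lipschitz field on $\mathbb R^2$ and put $x_0^\diamond=x_0+\tau\theta(x_0)$.

We next define angles for shapes in $\mathcal S$. We say that a sequence of sets converges to a set $U=\operatorname{int}\overline U$ if its members eventually contain each compact subset of $U$ and eventually avoid each compact subset of $\mathbb R^2\setminus\overline U$. A *blow-up* of $\Omega$ at $x_0\in\partial\Omega$ is a limit of $(\Omega-x_0)/r_\nu$ with $r_\nu\to0$.

Apply the Arzelà–Ascoli theorem to the rescaled parametrizations of $\Omega$ and their inverses. It shows that every sequence $r_\nu\to0$ has a subsequence with a blow-up, and that this blow-up is a bi-Lipschitz image of a half-plane. In particular, the characteristic functions converge in $L^1_{\rm loc}$.

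We say that $\Omega$ *has the angle* $\alpha\in(0,2\pi)$ at $x_0$ if every blow-up is a sector with vertex $0$ and opening $\alpha$. Points of angle $\pi$ are called *flat*. Convex shapes and piecewise $C^1$ shapes in $\mathcal S$ have an angle at every boundary point, namely the usual interior angle.

**Theorem 2.1.** *Let $1<p\le2$, let $\Omega\in\mathcal S$ have the angle $\alpha\le\pi$ at $x_0$, and let $\Omega^\diamond$ result from an admissible step.*

*(i) If $\alpha=\pi$, then $\Omega^\diamond$ is flat at $x_0^\diamond$. This also holds for the full gradient variant.*

*(ii) Let $\alpha<\pi$ and $\tau\|\varepsilon(\theta)\|_{L^\infty(\Omega)}<1$. If $\Omega^\diamond$ has an angle at $x_0^\diamond$, then this angle is $\alpha$.*

The strain bound in (ii) follows from the customary restriction $\tau\|\nabla\theta\|_{L^\infty}<1$.

**Theorem 2.2.** *For each $\alpha\in(0,\pi)$ there is a number $p_0(\alpha)<2$ with the following property. Let $1<p\le 2$, let $\Omega\in\mathcal S$ have the angle $\alpha$ at $x_0$, and let $\Omega^\diamond$ result from an admissible step. Then $\Omega^\diamond$ has the angle $\alpha$ at $x_0^\diamond$ in each of these cases:*

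*(a) $p=2$;*

*(b) $\beta=j(0)=0$ and $p>p_0(\alpha)$;*

*(c) $\beta=j(0)=0$ and $\alpha\le\pi/6$;*

*(d) $\beta=j(0)=0$ and the full gradient variant is used.*

## 3. Blow-up of the shape tensor and of the shape gradient

In this section, $x_0=0$ and $\Omega$ has the angle $\alpha\le\pi$ there. We write $B_r$ for the disk of radius $r$ about $0$, and $n$ for the outer normal of a blow-up. Since $\partial\Omega$ need not be smooth near $0$, we use the following lemma in place of corner expansions.

**Lemma 3.1.** *Let $v\in H^1_0(\Omega)$ with $\Delta v\in L^\infty(\Omega)$ be extended by zero, and put $a(r)=r^{-1}\|\nabla v\|_{L^2(B_r)}$. Fix $0<\delta<\min\{1,\pi/\alpha-1\}$ if $\alpha<\pi$, and $\delta=1/2$ if $\alpha=\pi$. Then one of the following holds as $r\to0$.*

*(A) $a(r)=O(r^\delta)$.*

*(B) $\alpha=\pi$, and there is a function $A\ge a$ with $A(r)=O(r^{-1/4})$ and the following property. Whenever $r_\nu\to0$ and $\Omega/r_\nu\to U$, a subsequence of $(\nabla v)(r_\nu\,\cdot)/A(r_\nu)$ converges in $L^2_{\rm loc}(\mathbb R^2)$ to a nonzero multiple of $n1_U$.*

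*Proof.* Suppose that (A) fails, and put

$$A(r)=\max_{r\le\rho\le1}a(\rho)\,(r/\rho)^\delta .$$

Then $A(r)/r^\delta\to\infty$, and $a(r)=A(r)$ for some arbitrarily small radii.

Let $\Omega/r_\nu\to U$ and $v_\nu=v(r_\nu\,\cdot)/(r_\nu A(r_\nu))$. We have

$$\|\nabla v_\nu\|_{L^2(B_R)}\le R^{1+\delta}\quad\text{for }1\le R\le 1/r_\nu,$$

and $\Delta v_\nu\to0$ uniformly on $\Omega/r_\nu$. The functions $v_\nu$ eventually vanish on a fixed disk outside $\overline U$. A subsequence therefore converges weakly in $H^1_{\rm loc}(\mathbb R^2)$ to a function $w$ that is harmonic in $U$ and zero outside. The convergence is strong, because for $\eta\in C_c^\infty(\mathbb R^2)$,

$$\int\eta|\nabla v_\nu|^2=-\int v_\nu\nabla v_\nu\cdot\nabla\eta+o(1)\ \longrightarrow\ -\int w\nabla w\cdot\nabla\eta=\int\eta|\nabla w|^2 .$$

In polar coordinates on $U$, $w$ is a series in $r^{k\pi/\alpha}\sin(k\pi\phi/\alpha)$, $k\ge1$. The growth bound removes all terms with $k\pi/\alpha>1+\delta$. If $\alpha<\pi$, this gives $w=0$, which is impossible along radii with $a=A$. Hence $\alpha=\pi$, and $\nabla w$ is always a multiple of $n1_U$.

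Since every sequence of radii tending to zero has such a subsequence, we obtain for all small $r$ and all $\lambda\in[1/2,1]$

$$|a(\lambda r)-a(r)|\le\tfrac1{100}A(r),\qquad A(\lambda r)\le\max\big\{\lambda^{1/2}A(r),\ a(r)+\tfrac1{100}A(r)\big\}.$$

The second inequality gives $A(\lambda r)\le1.01\,A(r)$, so $A(r)=O(r^{-1/4})$. Together, the inequalities show that $a(r)\ge0.9\,A(r)$ implies both $a(r/2)\ge0.9\,A(r/2)$ and $a\ge A/2$ on $[r/2,r]$. Starting from a small radius with $a=A$, we conclude that $a\ge A/2$ near zero. Thus $w\neq0$ for every sequence. $\square$

**Lemma 3.2.** *Let the step be admissible and let $r_\nu\to0$. Along a subsequence, $\Omega/r_\nu\to U$, and $\theta_\nu=(\theta(r_\nu\,\cdot)-\theta(0))/r_\nu$ converges locally uniformly to a Lipschitz field $\vartheta$. The map $\mathrm{id}+\tau\vartheta$ is bi-Lipschitz, and*

$$(\Omega^\diamond-x_0^\diamond)/r_\nu\to(\mathrm{id}+\tau\vartheta)(U). \tag{4}$$

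*Moreover, there is a constant $c$ such that*

$$\int_U(\sigma(\vartheta)-cI):\nabla\chi\,dx=0\quad\text{for all compactly supported Lipschitz fields }\chi\text{ on }\mathbb R^2. \tag{5}$$

*If $\alpha<\pi$, then $c=\beta-j(0)$. The same holds for the full gradient variant.*

*Proof.* The assertions up to (4) follow from the Arzelà–Ascoli theorem. Put $U^\nu=\Omega/r_\nu$. Rescaling (3) gives

$$\int_{U^\nu}\sigma(\theta_\nu):\nabla\chi=\int T_\nu:\nabla\chi-\int b_\nu\cdot\chi, \tag{6}$$

where

$$T_\nu=1_{U^\nu}\big(\beta-j(u_\Omega(r_\nu\,\cdot))\big)I-K(r_\nu\,\cdot),\qquad b_\nu=r_\nu(f\nabla y_\Omega)(r_\nu\,\cdot).$$

The Dirichlet integrals of $u_\Omega$ and $y_\Omega$ over $B_{Rr_\nu}$ tend to zero. Hence $b_\nu\to0$ and, by Poincaré's inequality, $u_\Omega(r_\nu\,\cdot)\to0$ in $L^2_{\rm loc}$.

If at least one of $u_\Omega,y_\Omega$ satisfies (A), then $K(r_\nu\,\cdot)\to0$ in $L^1_{\rm loc}$. This is always the case for $\alpha<\pi$. Otherwise $U$ is a half-plane, and there are numbers $M_\nu>0$ such that a subsequence of $K(r_\nu\,\cdot)/M_\nu$ converges in $L^1_{\rm loc}$ to a nonzero multiple of $(I-2n\otimes n)1_U$. The divergence theorem gives

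$$\int_U(I-2n\otimes n):\nabla\chi=-\int_U\operatorname{div}\chi ,$$

which is nonzero for some $\chi$. Since $\sigma(\theta_\nu)$ is uniformly bounded, (6) forces $M_\nu$ to be bounded.

In all cases, a subsequence of $T_\nu$ thus converges in $L^1_{\rm loc}$, and the right-hand side of (6) tends to $c\int_U\operatorname{div}\chi$ with $c$ as stated.

Finally, insert $\chi=\eta(\theta_\nu-\vartheta)$ with a cutoff $\eta\ge0$ into (6). These fields tend to zero uniformly and weakly-$*$ in $W^{1,\infty}$. Using also $1_{U^\nu}\to1_U$ in $L^1_{\rm loc}$, we get

$$\int_{U^\nu}\eta\,\big(\sigma(\theta_\nu)-\sigma(\vartheta)\big):\nabla(\theta_\nu-\vartheta)\to0 .$$

The integrand dominates a positive multiple of $\eta|\varepsilon(\theta_\nu-\vartheta)|^q$. So $\sigma(\theta_\nu)\to\sigma(\vartheta)$ locally in measure on $U$, and (5) follows. For the full gradient variant, replace $\varepsilon$ by $\nabla$. $\square$

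## 4. Liouville theorems on half-planes and convex sectors

Let $\vartheta$ be a Lipschitz solution of (5) with $\vartheta(0)=0$. We abbreviate

$$F=\nabla\vartheta,\qquad \varepsilon=\varepsilon(\vartheta),\qquad \mu=|\varepsilon|^{q-2},\qquad \sigma=\mu\varepsilon,$$

and fix $L>0$ with $|F|\le L$. For a side of a convex sector $U$, *adapted coordinates* are orthonormal coordinates in which this side is the positive $x_1$-axis and $U\subset\{x_2>0\}$. Equation (5) is invariant under orthogonal changes of coordinates.

**Lemma 4.1.** *If $U=\{x_2>0\}$, then $\vartheta$ is linear on $\partial U$. This also holds for the full gradient variant.*

*Proof.* Let a superscript $h$ denote translation by $he_1$. Since $F$ is bounded and $q\geq 2$,

$$|\sigma^h-\sigma|^2\le C(\sigma^h-\sigma):(F^h-F).$$

Test the difference of (5) and its translate with $\eta^2(\vartheta^h-\vartheta)$, and use $|\vartheta^h-\vartheta|\le L|h|$. This gives

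$$\int_U\eta^2|\sigma^h-\sigma|^2\le Ch^2\int_U|\nabla\eta|^2 .$$

Logarithmic cutoffs show that $\sigma^h=\sigma$. Hence $\vartheta^h-\vartheta$ is a bounded rigid body mode on $U$, that is, a constant. This constant is additive and continuous in $h$, and therefore linear in $h$. $\square$

For a corner, no translation preserves both sides. The substitute is the following result.

**Theorem 4.2.** *Let $U$ be a sector of opening $\alpha<\pi$. Suppose that on each side, in adapted coordinates,*

$$\vartheta_2=\kappa\vartheta_1+\kappa'x_1 \tag{7}$$

*with constants $\kappa,\kappa'$ that may depend on the side. Then $\sigma=cI$ in $U$.*

The proof needs some preparation. Put

$$U_r=U\cap\{r<|x|<2r\},\qquad [v,w]=\partial_1v\,\partial_2w-\partial_2v\,\partial_1w .$$

If $F$ and $\sigma$ are in $H^1$, then $\operatorname{div}\sigma=0$ and $\partial_2F_{i1}=\partial_1F_{i2}$ give

$$G_1:=\partial_1\sigma:\partial_1F=\sum_i[\sigma_{i2},F_{i1}],\qquad G_2:=\partial_2\sigma:\partial_2F=-\sum_i[\sigma_{i1},F_{i2}]. \tag{8}$$

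Let $B$ be a disk centered on a side such that $B^+=B\cap U$ is a half-disk, and let $\Gamma$ be its flat boundary. For $\eta\in C_c^\infty(B)$ and $v,w\in H^1(B^+)$, put

$$b_\eta(v,w)=\int_{B^+}[v,\eta w]=\int_{B^+}\eta[v,w]+w[v,\eta].$$

The integral of a Jacobian vanishes if one of its entries is in $H_0^1$. Therefore

$$b_\eta(v,w)=0\quad\text{if }v\text{ has constant trace or }w\text{ has zero trace on }\Gamma. \tag{9}$$

In particular, $b_\eta$ depends only on the traces. On a disk inside $U$, the corresponding integral always vanishes.

Since the system degenerates where $\varepsilon=0$, we differentiate $F$ only away from this set. Let $\mathcal C$ be the set of functions in $C^1_c(\mathbb R^{2\times2})$ whose support contains no skew-symmetric matrix. In adapted coordinates, put

$$z=F_{21}-\kappa F_{11}-\kappa'.$$

**Lemma 4.3.** *Under the assumptions of Theorem 4.2, there are matrix fields $F_{,1},F_{,2}$ on $U$ that vanish on $\{\varepsilon=0\}$ and have the following properties.*

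*(i) $F_{i1,2}=F_{i2,1}$, and $\int_{U_r}\mu|F_{,k}|^2\le C$ with $C$ independent of $r$.*

*(ii) For $\Phi\in\mathcal C$, we have $\Phi(F)\in H^1(U_r)$ and $\partial_k\Phi(F)=D\Phi(F):F_{,k}$.*

*(iii) For $\Phi\in\mathcal C$, the function $\Phi(F)z$ has zero trace on the corresponding side.*

*Proof.* Property (ii) determines $F_{,k}$ on $\{\varepsilon\ne0\}$, so local constructions fit together. The rescaling $\vartheta(r\,\cdot)/r$ preserves $L,c,\kappa,\kappa'$. It therefore suffices to cover $\overline{U_1}$ by finitely many disks and half-disks, and to prove local bounds in terms of these data. We treat a half-disk $B^+$. On an interior disk the argument is the same, without conditions on $\Gamma$.

*Step 1: regularization.* Choose a nondecreasing function $m\in C^1(0,\infty)$ that equals $s^{q-2}$ for $s\le L$ and is constant for $s\ge2L$. Put

$$\Sigma(E)=m(|E|)E,\qquad \Sigma_\nu(E)=\Sigma(E)+E/\nu .$$

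The derivative $D\Sigma_\nu(E)$ is symmetric. Its eigenvalues lie between $m(|E|)+1/\nu$ and a fixed multiple of this bounded quantity.

Let $X$ consist of the fields $\chi\in H^1(B^+;\mathbb R^2)$ that vanish on the curved boundary and satisfy $\chi_2=\kappa\chi_1$ on $\Gamma$. By Korn's inequality and strong monotonicity, there is a field $\vartheta^\nu\in\vartheta+X$ with

$$\int_{B^+}(\sigma^\nu-cI):\nabla\chi=0\quad\text{for all }\chi\in X,\qquad \sigma^\nu=\Sigma_\nu(\varepsilon^\nu),\quad\varepsilon^\nu=\varepsilon(\vartheta^\nu).$$

Subtracting (5) and testing with $\vartheta^\nu-\vartheta$ gives

$$\int_{B^+}(\Sigma(\varepsilon^\nu)-\Sigma(\varepsilon)):(\varepsilon^\nu-\varepsilon)=-\frac1\nu\int_{B^+}\varepsilon^\nu:(\varepsilon^\nu-\varepsilon).$$

The integrand on the left is at least $\frac12m(|\varepsilon^\nu-\varepsilon|/2)\,|\varepsilon^\nu-\varepsilon|^2$. It follows first that $\|\varepsilon^\nu\|_{L^2}\le\|\varepsilon\|_{L^2}$, and then that $\varepsilon^\nu\to\varepsilon$ in $L^2$. By Korn's inequality, $F^\nu=\nabla\vartheta^\nu\to F$ in $L^2(B^+)$.

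*Step 2: regularity for fixed $\nu$.* By (7), the field $\vartheta^\nu-\kappa'x_1e_2$ satisfies the homogeneous constraint on $\Gamma$, and so do its tangential difference quotients. The usual difference quotient argument with Korn's inequality gives $\partial_1\vartheta^\nu\in H^1_{\rm loc}(B^+\cup\Gamma)$.

Hence $\varepsilon^\nu_{11}$ belongs to this space. So does $\sigma^\nu e_2$, because $\partial_2\sigma^\nu e_2=-\partial_1\sigma^\nu e_1$. Strong monotonicity implies, for symmetric $E,E'$,

$$|E-E'|\le C_\nu\big(|E_{11}-E'_{11}|+|(\Sigma_\nu(E)-\Sigma_\nu(E'))e_2|\big).$$

Thus $\varepsilon^\nu\in H^1_{\rm loc}(B^+\cup\Gamma)$. The second derivatives of a field are linear combinations of the first derivatives of its strain. Therefore $F^\nu$ is in the same space, and $|\nabla F^\nu|\le C|\nabla\varepsilon^\nu|$.

*Step 3: a uniform estimate.* In this step we drop the index $\nu$ and write $\mu=m(|\varepsilon|)+1/\nu$. On $\Gamma$, the constraint gives $z=0$, and the natural boundary condition is $\sigma_{12}+\kappa\sigma_{22}=\kappa c$. Since

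$$F_{12}=2\varepsilon_{12}-z-\kappa\varepsilon_{11}-\kappa', \tag{10}$$

we can write (8) as

$$\begin{aligned}G_1&=[\sigma_{12}+\kappa\sigma_{22},F_{11}]+[\sigma_{22},z],\\ G_2&=[\sigma_{11},z]+[\sigma_{11},\kappa\varepsilon_{11}-2\varepsilon_{12}]-[\sigma_{12},\varepsilon_{22}].\end{aligned}$$

We have $G_k\ge\mu|\partial_k\varepsilon|^2$ and $|\partial_k\sigma|\le C\mu|\partial_k\varepsilon|$. The last two Jacobians are thus bounded by $C\sqrt{G_1G_2}$. To the other three we apply (9) with the cutoff $\eta^2$. With $R=\int|\eta||\nabla\eta|(1+|F|)|\nabla\sigma|$, this gives

$$\int\eta^2G_1\le CR,\qquad\int\eta^2G_2\le CR+C\int\eta^2\sqrt{G_1G_2}.$$

Because $|\nabla\sigma|^2\le C(G_1+G_2)$, Young's inequality yields

$$\int\eta^2\mu|\nabla F|^2\le C\int\eta^2(G_1+G_2)\le C\int|\nabla\eta|^2(1+|F|^2), \tag{11}$$

with $C$ independent of $\nu$.

*Step 4: passage to the limit.* Put $\mu_\nu=m(|\varepsilon^\nu|)+1/\nu$. Along a subsequence, $F^\nu\to F$ almost everywhere and, by (11), $\mu_\nu^{1/2}\partial_kF^\nu\rightharpoonup H_k$ in $L^2_{\rm loc}(B^+\cup\Gamma)$. Define $F_{,k}=\mu^{-1/2}H_k$ on $\{\varepsilon\neq0\}$. Then (i) holds.

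For $\Phi\in\mathcal C$, the functions $\mu_\nu^{-1/2}D\Phi(F^\nu)$ are uniformly bounded and converge almost everywhere. Hence $\Phi(F^\nu)\rightharpoonup\Phi(F)$ in $H^1_{\rm loc}(B^+\cup\Gamma)$, with the derivative stated in (ii). The function in (iii) is also given by an element of $\mathcal C$, and it has zero trace for every $F^\nu$. This property passes to the weak limit. $\square$

*Proof of Theorem 4.2.* Choose a smooth function $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. For $\delta>0$, put

$$\sigma^\delta=\zeta(|\sigma|/\delta)\,\sigma,\qquad F^\delta=\zeta(2|\sigma|/\delta)\,F .$$

Since $F$ is bounded, Lemma 4.3(ii) applies to both fields. It gives $|\partial_k\sigma^\delta|\le C\mu|F_{,k}|$, uniformly in $\delta$. By dominated convergence, $\sigma^\delta\to\sigma$ in $H^1(U_r)$, and $\partial_k\sigma$ is obtained from $F_{,k}$ by the chain rule. In particular,

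$$|\nabla\sigma|^2\le CG,\qquad\int_{U_r}G\le C,\qquad\text{where }G=\sum_k\partial_k\sigma:F_{,k}. \tag{12}$$

Equation (5) now says that $\operatorname{div}\sigma=0$ almost everywhere, and that $\sigma n=cn$ on the sides in the sense of traces.

For $\eta\in C_c^\infty(\mathbb R^2\setminus\{0\})$, consider the coordinate-independent expression

$$\Lambda(\eta)=\int_U\Big(\eta\,G+\sum_{i,l,k}F_{ik}\,\partial_k\sigma_{il}\,\partial_l\eta\Big)dx .$$

Wherever $\nabla\sigma^\delta\ne0$, we have $F^\delta=F$ and $\partial_kF^\delta=F_{,k}$. For $\eta$ supported in a small disk, the algebraic identities (8) and dominated convergence therefore give

$$\Lambda(\eta)=\lim_{\delta\to0}\sum_i\big(b_\eta(\sigma^\delta_{i2},F^\delta_{i1})-b_\eta(\sigma^\delta_{i1},F^\delta_{i2})\big). \tag{13}$$

This is zero for an interior disk.

On a side, in adapted coordinates, the trace of $\sigma$ is $\operatorname{diag}(s,c)$ with a bounded function $s$. For small $\delta$, the traces of $\sigma^\delta_{12}$ and $\sigma^\delta_{22}$ are $0$ and $c$, whether or not $c=0$. By (9), only $-b_\eta(\sigma^\delta_{11},F^\delta_{12})$ remains in (13).

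Both traces in this term are functions of $s$ alone. Indeed, (10), Lemma 4.3(iii) and $\varepsilon=|\sigma|^{p-2}\sigma$ show that they equal $h_\delta(s)$ and $g_\delta(s)$, where

$$h_\delta(s)=\zeta\big(\sqrt{s^2+c^2}/\delta\big)s,\qquad g_\delta(s)=\zeta\big(2\sqrt{s^2+c^2}/\delta\big)g(s),$$

$$g(s)=-\kappa\,(s^2+c^2)^{(p-2)/2}s-\kappa'.$$

The function $g$ is continuous, and $h_\delta,g_\delta$ are smooth. Put $\gamma_\delta(s)=\int_c^sg_\delta h_\delta'$. Since $b_\eta$ depends only on traces and $[h_\delta(\sigma_{11}),g_\delta(\sigma_{11})]=0$, we obtain

$$b_\eta(\sigma^\delta_{11},F^\delta_{12})=b_\eta\big(h_\delta(\sigma_{11}),g_\delta(\sigma_{11})\big)=\int_{B^+}[\gamma_\delta(\sigma_{11}),\eta]=\int_\Gamma\gamma_\delta(s)\,\partial_1\eta\,dx_1 .$$

The derivatives $h'_\delta$ are uniformly bounded and tend to one almost everywhere. Hence $\gamma_\delta$ converges locally uniformly to $\gamma(s)=\int_c^sg$.

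By a partition of unity, for every $\eta$ the number $\Lambda(\eta)$ is the sum of the terms $-\int\gamma(s)\,\partial_1\eta\,dx_1$ over the two sides. Since $|\gamma(s)|\le C|s-c|$, it follows from (12) that, for $\eta\ge0$,

$$\int_U\eta|\nabla\sigma|^2\le C\int_U|\nabla\sigma||\nabla\eta|+C\int_{\partial U}|\sigma-cI|\,|\nabla\eta|. \tag{14}$$

Let $n_1,n_2$ be the normals of the two sides. They are linearly independent, and $(\sigma-cI)n_i$ vanishes on the $i$-th side. The Poincaré and trace inequalities, scaled to $U_r$, therefore give

$$\frac1r\int_{\partial U\cap\partial U_r}|\sigma-cI|\le C\|\nabla\sigma\|_{L^2(U_r)} .$$

Put $d_i=\int_{U_{2^i}}|\nabla\sigma|^2$. In (14), choose a cutoff that rises on $U_{2^l}$, falls on $U_{2^{l'}}$ and equals one in between. Then

$$\sum_{l<i<l'}d_i\le C\big(\sqrt{d_l}+\sqrt{d_{l'}}\big)\quad\text{for all integers }l<l'. \tag{15}$$

The $d_i$ are bounded by (12), so (15) shows that they are summable. Hence $d_l,d_{l'}\to0$ as $l\to-\infty$ and $l'\to\infty$. Applying (15) again, all $d_i$ vanish. So $\sigma$ is constant, and the boundary conditions give $\sigma=cI$. $\square$

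*Proof of Theorem 2.1.* By Lemma 3.2, every blow-up of $\Omega^\diamond$ at $x_0^\diamond$ has the form $(\mathrm{id}+\tau\vartheta)(U)$. In case (i), Lemma 4.1 shows that its boundary is a line through the origin, so it is a half-plane.

In case (ii), this blow-up is a sector by assumption. The homeomorphism $\mathrm{id}+\tau\vartheta$ fixes the origin and hence maps each side of $U$ onto a ray. The strain bound passes to $\vartheta$. Since $U$ is convex, it gives $\tau|\vartheta_1(x_1,0)|<x_1$ for $x_1>0$ in adapted coordinates. The image ray therefore has a finite slope $\kappa$, that is,

$$\tau\vartheta_2=\kappa(x_1+\tau\vartheta_1).$$

This is (7), and Theorem 4.2 gives $\sigma=cI$. Thus $\varepsilon$ is a constant multiple of $I$, and $\vartheta(x)=\lambda x+\omega x^\perp$ on $U$ with real $\lambda,\omega$. The injective map $\mathrm{id}+\tau\vartheta$ is then a similarity on $U$ and preserves its opening. $\square$

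## 5. Cases without an assumption on the new boundary

Throughout this section, $U$ is a sector of opening $\alpha<\pi$. A symmetric solution $\sigma$ of (5) with $c=0$, extended by zero, is divergence-free in $\mathbb R^2$. Hence it has an Airy function $\varphi$, meaning that $\sigma1_U=\operatorname{cof}\nabla^2\varphi$. After subtracting an affine function, $\varphi$ vanishes on the connected set $\mathbb R^2\setminus\overline U$.

The following linear statement belongs to the classical corner theory [13, 6]. We include its proof.

**Lemma 5.1.** *Let $q=2$ and $c=0$. Suppose that $\vartheta$ solves (5), belongs to $H^1(U\cap B_R)$ and satisfies $\|\varepsilon(\vartheta)\|_{L^2(U\cap B_R)}\le CR$ for all $R>0$. Then $\varepsilon(\vartheta)=0$.*

*Proof.* The compatibility of the strain gives $\Delta^2\varphi=0$ in $U$, with clamped sides. Write $\varphi=r^2v(t,\phi)$ with $t=\ln r$. By Poincaré's inequality and elliptic estimates on dyadic annuli, $v$ and its derivatives are bounded on $\mathbb R\times[0,\alpha]$. Moreover,

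$$(\partial_\phi^2+\partial_t^2)\big(\partial_\phi^2+(\partial_t+2)^2\big)v=0 .$$

Replace $\partial_t$ by $is$ with $s$ real, and consider the resulting clamped problem on $(0,\alpha)$. For $s\ne0$, a nontrivial solution requires

$$\sin((1+is)\alpha)=\pm(1+is)\sin\alpha .$$

The real part of this equation is $\cosh(s\alpha)=\pm1$, which is impossible. For $s=0$, a solution $w$ satisfies $\int|w''|^2=4\int|w'|^2$. Wirtinger's inequality gives $\int|w''|^2\ge(2\pi/\alpha)^2\int|w'|^2$, so $w=0$.

Consequently, the adjoint clamped problem is uniquely solvable for every real $s$, with smooth dependence on $s$. Let $\psi$ be a function whose Fourier transform in $t$ lies in $C_c^\infty(\mathbb R\times(0,\alpha))$. The adjoint problem on the strip with right-hand side $\psi$ then has a rapidly decreasing solution. Integration by parts gives $\int v\psi=0$. Hence $v=0$. $\square$

*Proof of Theorem 2.2.* As in the proof of Theorem 2.1, it suffices to show that every Lipschitz solution of (5) has $\sigma=cI$. Then every blow-up of $\Omega^\diamond$ is a sector of opening $\alpha$. In cases (b), (c) and (d), we have $c=0$.

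*(a)* Apply Lemma 5.1 to $\vartheta-c\,\mathrm{id}$.

*(b)* If no suitable $p_0(\alpha)$ exists, there are exponents $q_\nu\to2$ in $(2,3]$ and Lipschitz solutions $\vartheta_\nu$ with nonzero strains $\varepsilon_\nu$. After a dilation and a multiplication by a constant,

$$\sup_{R>0}R^{-2}\int_{U\cap B_R}|\varepsilon_\nu|^{q_\nu}=1,\qquad\int_{U\cap B_1}|\varepsilon_\nu|^{q_\nu}\ge\frac12 .$$

Subtract rigid body modes and use Korn's inequality. Along a subsequence, $\vartheta_\nu\to\vartheta$ weakly in $H^1$ and strongly in $L^3$ on each $U\cap B_R$.

On these sets, the stresses $\sigma_\nu$ are bounded in $L^{3/2}$, and $\sigma_\nu-\varepsilon_\nu\to0$ in measure. Hence $\sigma_\nu\rightharpoonup\varepsilon(\vartheta)$ in $L^{3/2}$. Lemma 5.1 applies to $\vartheta$ and shows that this limit is zero. For a cutoff $\eta\ge0$ that equals one on $B_1$, we reach the contradiction

$$\frac12\le\int_U\eta|\varepsilon_\nu|^{q_\nu}=-\int_U(\sigma_\nu\nabla\eta)\cdot\vartheta_\nu\to0 .$$

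*(c)* We use an energy argument of Saint-Venant type, cf. [5]. Write $U=\{|x_2|<ax_1\}$ with $a\le\tan(\pi/12)=2-\sqrt3$. Here $\varphi\in C^{1,1}$.

Let $\eta=\eta(x_1)\in C_c^\infty(0,\infty)$. The field $\operatorname{cof}\nabla^2(\eta x_1^{-2}\varphi)$ is divergence-free and has compact support in $\overline U$. It is therefore orthogonal to $\varepsilon=|\sigma|^{p-2}\sigma$, which means

$$\int_U|\nabla^2\varphi|^{p-2}\nabla^2\varphi:\nabla^2(\eta x_1^{-2}\varphi)=0. \tag{16}$$

With $\odot$ denoting the symmetrized outer product,

$$x_1^2\nabla^2(x_1^{-2}\varphi)=\nabla^2\varphi-\frac4{x_1}\,e_1\odot\nabla\varphi+\frac6{x_1^2}\,\varphi\,e_1\otimes e_1 .$$

We integrate from the two ends of a vertical section of $U$ to its midpoint and use

$$|e_1\odot\partial_2\nabla\varphi|^2=(\partial_{12}\varphi)^2+\tfrac12(\partial_{22}\varphi)^2\le\tfrac12|\nabla^2\varphi|^2 .$$

Young's convolution inequality then gives, for the $L^p$ norms on this section,

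$$\|e_1\odot\nabla\varphi\|_p\le\frac{ax_1}{\sqrt2}\|\nabla^2\varphi\|_p,\qquad\|\varphi\|_p\le\frac{a^2x_1^2}2\|\nabla^2\varphi\|_p .$$

Since $2\sqrt2\,a+3a^2<0.98$, Hölder's inequality shows that each section near which $\eta=1$ contributes at least $0.02\,x_1^{-2}\|\nabla^2\varphi\|_p^p$ to (16).

The numbers

$$d_i=\int_{2^i}^{2^{i+1}}x_1^{-2}\|\nabla^2\varphi\|_p^p\,dx_1$$

are bounded because $\sigma$ is bounded. With dyadic cutoffs, the same estimates and (16) give $\sum_{l<i<l'}d_i\le C(d_l+d_{l'})$. As after (15), all $d_i$ vanish, so $\sigma=0$.

*(d)* We repeat the proofs of Lemma 4.3 and Theorem 4.2 with $F$ in place of $\varepsilon$. The class $\mathcal C$ now consists of the $C^1_c$ functions supported away from $0$, and $X$ carries no constraint on $\Gamma$.

Steps 1 and 2 carry over, with $F^\nu e_1$ in place of $\varepsilon^\nu_{11}$. The natural boundary condition is $\sigma^\nu e_2=0$. Since $\sigma^\nu$ is a positive multiple of $F^\nu$, it also gives $F^\nu e_2=0$. So (9) applies directly to every Jacobian in (8). This proves (11), and with it parts (i) and (ii) of Lemma 4.3.

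In the limit, $\sigma e_2$ has zero trace. The fields $\sigma^\delta$ and $F^\delta$ are products of $\sigma$ with smooth scalar functions of $\sigma$, so $\sigma^\delta e_2$ and $F^\delta e_2$ have zero trace as well. All terms in (13) vanish. Thus (15) holds, and $\sigma=0$. $\square$

## 6. A lower bound for the shape gradient iteration

We measure the error of $\Omega\in\mathcal S$ with respect to $\Omega^*\in\mathcal S$ by

$$e(\Omega,\Omega^*)=\inf\big\{\operatorname{Lip}(\xi|_{\Omega^*}):\ \Omega=(\mathrm{id}+\xi)(\Omega^*),\ \mathrm{id}+\xi\text{ bi-Lipschitz on }\mathbb R^2\big\}.$$

Convergence to $\Omega^*$ in the Lipschitz topology requires this quantity to tend to zero.

**Theorem 6.1.** *Let $\Omega_0,\Omega_1,\dots$ be generated by admissible steps. The exponent $p\in(1,2]$ and the step size may change from step to step.*

*(i) If $\Omega_0$ has a $C^1$ boundary and $\Omega^*\in\mathcal S$ has a point of angle $\alpha^*$, then $e(\Omega_k,\Omega^*)\ge|\cos(\alpha^*/2)|$ for all $k$.*

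*(ii) Let $\Omega_0$ have the angle $\alpha<\pi$ at $x_0$. Suppose that each step either falls under one of the cases of Theorem 2.2, or has strain less than one and produces a shape with an angle at the image of $x_0$. Then $e(\Omega_k,\Omega^*)\ge\cos(\alpha/2)$ for all $k$ and every $\Omega^*\in\mathcal S$ with $C^1$ boundary.*

*Proof.* By induction, Theorems 2.1 and 2.2 show that $\Omega_k$ is flat everywhere in case (i), and has a point of angle $\alpha$ in case (ii). Suppose that $\mathrm{id}+\xi$ takes a point of $\partial\Omega^*$ of angle $\alpha_1$ to a point of angle $\alpha_2$, and that $\ell=\operatorname{Lip}(\xi|_{\Omega^*})<1$. It suffices to prove

$$|\alpha_1-\alpha_2|\le2\arcsin\ell. \tag{17}$$

A blow-up yields a homeomorphism $\mathrm{id}+\xi_0$ between closed sectors of these openings, with $|\xi_0(x)|\le\ell|x|$. It changes the polar angle of each point by at most $\arcsin\ell$. The image of the unit arc runs from one side of the second sector to the other, so its polar angle changes by $\pm\alpha_2$. This implies (17). $\square$

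**Example 1 (From a polygon to a disk).** In the first example of [4], $j(u)=u/2$, and $f$ equals $-1/2$ in the unit disk and $1/2$ outside. The target is the disk $D_{\sqrt2}$ of radius $\sqrt2$. For admissible steps starting from a square, Theorem 6.1 gives

$$e(\Omega_k,D_{\sqrt2})\ge1/\sqrt2\quad\text{for all }k .$$

This holds without further assumptions for the method of [11] with any $p\in(1,2]$, and for the method of [4] with $p>p_0(\pi/2)$. For the method of [4] with any other $p$, it holds as long as the steps have strain less than one and the iterates are piecewise $C^1$.

Starting instead from a rhombus with an angle $\pi/6$, the bound becomes $\cos(\pi/12)>0.96$. It then holds for both methods, all $p\in(1,2]$ and all admissible steps.

**Remark 6.2.** For the elastic strain with general $p$ and $\alpha$, we have not excluded that a step produces a point without an angle, and the theorems say nothing about subsequent steps at such a point. Excluding this would follow from Theorem 4.2 without assumption (7). Whether that assumption can be removed remains open.

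## 7. The limit case $p=1$

The shape functional entered the proofs only through Lemma 3.2. Theorem 2.1 therefore remains valid if $J'(\Omega)[\chi]$ is replaced by $-(T,\nabla\chi)$, where $T$ is bounded and $T(x)\to0$ as $x\to x_0$. Within this class of functionals, the restriction $p>1$ is sharp.

**Example 2 (Opening a sector).** Let $\Omega=\{0<r<1,\ |\phi|<\alpha/2\}$ with $\alpha\le\pi$. For $\gamma>0$, define

$$T=r^\gamma\big(e_r\otimes e_r+(1+\gamma)\,e_\phi\otimes e_\phi\big),\qquad\theta=r\,(e_r+\gamma\phi\,e_\phi).$$

Since $(rT_{rr})'=T_{\phi\phi}$, the tensor $T$ is divergence-free. Moreover, $Tn$ is parallel to $n$ on $\partial\Omega$. Hence the functional

$$-(T,\nabla\chi)=-\int_{\partial\Omega}(n\cdot Tn)\,\chi\cdot n\,ds$$

has Hadamard form and vanishes on rigid body modes. It is a model functional, and we do not claim that it arises from (1).

The field $\theta$ is Lipschitz and satisfies $\varepsilon(\theta)=r^{-\gamma}T$, which has constant norm. For any Lipschitz field $\chi$,

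$$(T,\nabla\chi)\le\|T\|_{L^1(\Omega)}\|\varepsilon(\chi)\|_{L^\infty(\Omega)},$$

with equality exactly if $\varepsilon(\chi)$ is a nonnegative constant multiple of $\varepsilon(\theta)$. So $\theta$ is the steepest descent direction for $p^*=\infty$, unique up to scaling and rigid body modes.

For small $\tau>0$, the step along $\theta$ is bi-Lipschitz and has strain less than one. It maps the straight sides to straight segments that enclose the angle

$$\alpha+2\arctan\frac{\tau\gamma\alpha}{2(1+\tau)}>\alpha .$$

For $\alpha<\pi$ it opens the corner, and for $\alpha=\pi$ it creates one. By Theorem 2.1, no admissible step of strain less than one has either effect for the same functional at any $p\in(1,2]$.
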